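\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\raa}{N_{\text{AA}}}

\title{Convergence of Anderson Acceleration for Soft QMDP:\\ A Residual Summation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AA-sQMDP algorithm of Park, Shin, and Yang approximately solves partially observable Markov decision processes (POMDPs) by applying safeguarded Anderson acceleration (AA) to the soft QMDP operator.
Their main theorem states that the iterates converge to the fixed point of this operator.
In this paper, we prove the theorem by summing a single scalar inequality for the residual.
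The proof does not solve the least-squares subproblem, does not propagate the distance to the fixed point, and does not distinguish between finitely and infinitely many accelerated steps.
It also shows that the errors are summable and yields a convergence rate.
We use the safeguarding rule on which the original proof relies.
The published pseudocode omits a reset that enforces this rule, and we show by an exact example that the theorem fails if the omission is taken literally.
\end{abstract}

\section{Introduction}\label{sec:intro}

Partially observable Markov decision processes (POMDPs) model sequential decisions made from incomplete observations.
Since exact solutions are rarely affordable, methods such as QMDP~\cite{littman1995} replace the Bellman equation with a finite-dimensional fixed-point problem.
Unfortunately, fixed-point iteration (FPI) is slow when the discount factor is close to one.
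Park, Shin, and Yang~\cite{park2022} address this issue with AA-sQMDP, which applies Anderson acceleration (AA)~\cite{anderson1965} to an entropy-regularized QMDP operator.
Their main result~\cite[Theorem~1]{park2022} is the global convergence of this algorithm.

Such a result is not automatic, because AA can cycle or diverge even for a contraction~\cite{mai2020,quartz2026}.
Residual safeguards that restore convergence are of two types:
$(i)$ those that test the proposed point~\cite{ouyang2020,bian2026}, and
$(ii)$ those that test the current point against a summable sequence of thresholds~\cite{zhang2020,fu2020,ermis2021}.
A safeguard of the first type controls the next residual by design.
AA-sQMDP is of the second type and also skips most of the tests, so its analysis must account for steps whose outcome has not been inspected.

The existing arguments for the second type proceed as follows.
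Zhang, O'Donoghue, and Boyd~\cite{zhang2020} analyze a type-I method that tests every AA step, using uniform bounds on its approximate inverse Jacobians.
Fu, Zhang, and Boyd~\cite{fu2020} introduce the regularization and the skipped tests considered here, for averaged operators in the Euclidean norm.
Ermis, Park, and Yang~\cite[Corollary~1]{ermis2021} give a short argument for a related POMDP algorithm, but it uses a geometric decrease of the error between tests, which AA steps need not satisfy (see Section~\ref{sec:example}).
The proof in~\cite{park2022} allows for this.
It treats finitely and infinitely many AA steps separately and, in the latter case, first obtains convergence along the tested iterates.
It then fills in the remaining iterates using a matrix bound from~\cite{fu2020} and three recursions: one for the residual along AA steps, one for the error along AA steps, and one for the error along FPI steps.

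In this paper, we show that one recursion is enough.
The key is to measure each step from the FPI candidate rather than from the current iterate.
The contraction factor then survives in the residual inequality, which covers both kinds of steps and can be summed over the whole run.
The ingredients are elementary and have precedents.
Treating AA steps as summable perturbations is the idea of~\cite{zhang2020,fu2020}, and the geometric bound on the residual over untested steps appears in~\cite{park2022}.
Comparing the least-squares objective with its value at zero is a standard device, used in~\cite{park2022} to bound the acceleration factor.
Our splitting of the residual is also used in~\cite[Section~3.3]{quartz2026} for AA with memory one.

Our contributions are the following:
\begin{enumerate}
\item We give a short, self-contained proof of the convergence theorem for all initial vectors and hyperparameters, with the stronger conclusion that the errors are summable (Section~\ref{sec:proof}).
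\item We deduce a convergence rate from the same inequality (Section~\ref{sec:rate}).
\item We show that a reset presupposed by the original proof, but missing from the pseudocode, cannot be dispensed with (Section~\ref{sec:example}).
\end{enumerate}

\section{Background}\label{sec:background}

This section recalls the operator and the algorithm of~\cite{park2022}.

\subsection{Soft QMDP}

Consider a POMDP with finite state space $S$, finite action space $A$, transition probabilities $T(s,a,s')$, rewards $R(s,a)$, and discount factor $\gamma\in(0,1)$. The observation model plays no role in what follows.
Let $N:=|S||A|$. For a temperature $\tau>0$, the \emph{soft QMDP operator} $F_\tau:\R^N\to\R^N$ is
\[
(F_\tau\alpha)(s,a):=R(s,a)+\gamma\sum_{s'\in S}T(s,a,s')\,\tau\ln\bigg(\sum_{a'\in A}\exp\frac{\alpha(s',a')}{\tau}\bigg).
\]

\begin{lemma}\label{lem:contraction}
For all $\alpha,\alpha'\in\R^N$, we have $\|F_\tau\alpha-F_\tau\alpha'\|_\infty\le\gamma\|\alpha-\alpha'\|_\infty$.
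\end{lemma}
This well-known fact is proved in Appendix~\ref{app:lem}.
By the Banach fixed-point theorem, $F_\tau$ has a unique fixed point $\alpha_\tau^\star$.

\subsection{Stabilized Anderson Acceleration}

Starting from any $\alpha^0\in\R^N$ and $\alpha^1:=F_\tau\alpha^0$, write
\[
g^k:=\alpha^k-F_\tau\alpha^k,\qquad s^k:=\alpha^{k+1}-\alpha^k,\qquad y^k:=g^{k+1}-g^k.
\]
At iteration $k\ge1$, let $M^k:=\min\{M,k\}$, where $M$ is the memory size, and set
\[
S_k:=\begin{bmatrix}s^{k-M^k}&\cdots&s^{k-1}\end{bmatrix},\qquad
Y_k:=\begin{bmatrix}y^{k-M^k}&\cdots&y^{k-1}\end{bmatrix}.
\]
Given $\eta>0$, the coefficient vector $\xi^k=(\xi^k_0,\ldots,\xi^k_{M^k-1})$ is a minimizer of
\[
J_k(\xi):=\|g^k-Y_k\xi\|_2^2+\eta\big(\|S_k\|_F^2+\|Y_k\|_F^2\big)\|\xi\|_2^2.
\]
The weights are $w_i^k:=\xi_i^k-\xi_{i-1}^k$, with the conventions $\xi_{-1}^k:=0$ and $\xi_{M^k}^k:=1$.
The \emph{FPI candidate} is $F_\tau\alpha^k$, and the \emph{AA candidate} is
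\begin{equation}\label{eq:candidate}
\sum_{i=0}^{M^k}w_i^kF_\tau\alpha^{k-M^k+i}=F_\tau\alpha^k+(Y_k-S_k)\xi^k.
\end{equation}
The equality is summation by parts, since $F_\tau\alpha^j-F_\tau\alpha^{j+1}=y^j-s^j$.

\subsection{Double Safeguarding}\label{sec:safeguard}

Fix $D,\phi,m,\bar m,\kappa>0$ and an integer $N_s\ge1$.
Let $g_w^k:=g^k-Y_k\xi^k$ and $\theta^k:=\|g_w^k\|_2/\|g^k\|_2$, with any convention when $g^k=0$.
The \emph{target residuals} are
\[
\varepsilon_n:=D\|g^0\|_\infty\Big(\frac{n}{N_s}+1\Big)^{-(1+\phi)},\qquad n\ge0.
\]
AA-sQMDP keeps the number $n$ of AA candidates accepted so far, a counter $\raa$ (initially $0$), and a flag $I$ (initially True).
At iteration $k\ge1$, it treats the AA candidate as follows:
\begin{enumerate}[(a)]
\item If $\theta^k>\bar m-m\|g_w^k\|_2^\kappa$, reject.
\item Otherwise, if $I=\text{True}$ or $\raa\ge N_s$, test whether $\|g^k\|_\infty\le\varepsilon_n$. If so, accept and set $\raa:=1$ and $I:=\text{False}$. If not, reject.
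\item In the remaining case, accept without a test and increase $\raa$ by one.
\end{enumerate}
On acceptance (an \emph{AA step}), $\alpha^{k+1}$ is the AA candidate.
On rejection (an \emph{FPI step}), $\alpha^{k+1}:=F_\tau\alpha^k$, $\raa:=0$, and $I:=\text{True}$.
We disregard the stopping criterion, so the run is infinite.

Number the AA steps $n=0,1,\ldots$, and let $t_n$ be the iteration at which step $n$ occurs. This list may be finite or empty.
The first AA step passes the test in (b), and each passed test permits at most $N_s$ further AA steps before another one must be passed. Thus,
\begin{equation}\label{eq:rule}
\text{for each AA step $n$, some AA step $j\in[n-N_s,\,n]$ satisfies $\|g^{t_j}\|_\infty\le\varepsilon_j$.}
\tag{S}
\end{equation}
This is the only property of the safeguard that we use.

The assignment $I:=\text{True}$ on rejection is absent from lines 14 and 20 of the listing in~\cite[Algorithm~1]{park2022}.
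However, the proof of~\cite[Theorem~1]{park2022} takes the AA steps to come in blocks of length at most $N_s$, each beginning with a passed test.
This is what the assignment enforces, and it implies~\eqref{eq:rule}.
We therefore assume no more than the original proof does.
Section~\ref{sec:example} shows that the theorem is false for the listing without the assignment.

\section{Convergence of AA-sQMDP}

\subsection{Global Convergence}\label{sec:proof}

\begin{theorem}\label{thm:main}
Let $\{\alpha^k\}$ be generated by AA-sQMDP or, more generally, by any choice of AA and FPI steps satisfying~\eqref{eq:rule}.
Then, $\sum_k\|\alpha^k-\alpha_\tau^\star\|_\infty<\infty$. In particular,
\[
\lim_{k\to\infty}\alpha^k=\alpha_\tau^\star.
\]
\end{theorem}

\begin{proof}
Let $r_k:=\|g^k\|_\infty$ and $d^k:=\alpha^{k+1}-F_\tau\alpha^k$.
At an FPI step, $d^k=0$. At an AA step, \eqref{eq:candidate} and the minimality of $\xi^k$ give
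\[
\|d^k\|_\infty^2\le\big(\|S_k\|_F+\|Y_k\|_F\big)^2\|\xi^k\|_2^2\le\frac2\eta J_k(\xi^k)\le\frac2\eta J_k(0)\le\frac{2N}{\eta}r_k^2.
\]
Since $g^{k+1}=d^k+F_\tau\alpha^k-F_\tau\alpha^{k+1}$ and $\alpha^k-\alpha^{k+1}=g^k-d^k$, Lemma~\ref{lem:contraction} yields $r_{k+1}\le\gamma r_k+(1+\gamma)\|d^k\|_\infty$.
Hence, with $c:=(1+\gamma)\sqrt{2N/\eta}$,
\begin{equation}\label{eq:key}
r_{k+1}\le\gamma r_k+c\,r_k\,\mathbf 1\{\text{iteration $k$ is an AA step}\},\qquad k\ge1.
\end{equation}

Thus, an FPI step does not increase the residual, and an AA step multiplies it by at most $B:=1+c$.
For $n$ and $j$ as in~\eqref{eq:rule}, we have $n/N_s+1\le2(j/N_s+1)$, and so
\begin{equation}\label{eq:aa}
r_{t_n}\le B^{N_s}\varepsilon_j\le C\varepsilon_n,\qquad C:=2^{1+\phi}B^{N_s}.
\end{equation}
Summing~\eqref{eq:key} over $1\le k\le K$, we obtain, for every $K$,
\[
(1-\gamma)\sum_{k=1}^Kr_k\le r_1+cC\sum_{n=0}^\infty\varepsilon_n<\infty.
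\]
Finally, $r_k\ge\|\alpha^k-\alpha_\tau^\star\|_\infty-\|F_\tau\alpha^k-F_\tau\alpha_\tau^\star\|_\infty\ge(1-\gamma)\|\alpha^k-\alpha_\tau^\star\|_\infty$, so the errors are summable as well.
\end{proof}

The proof allows an arbitrary $\alpha^1$, and it uses $\xi^k$ only through $J_k(\xi^k)\le J_k(0)$.
It therefore also covers inexact solutions of the subproblem that are no worse than $\xi=0$.
Moreover, $F_\tau$ enters only through Lemma~\ref{lem:contraction}, so it may be replaced by any contraction with respect to $\|\cdot\|_\infty$.

\subsection{Convergence Rate}\label{sec:rate}

The target residuals decay with the number of AA steps. The next result shows that the error decays at least as fast with the total number of iterations.

\begin{cor}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, $\|\alpha^k-\alpha_\tau^\star\|_\infty=\mathcal O(k^{-(1+\phi)})$.
\end{cor}

\begin{proof}
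Choose $\beta>0$ such that $(B/\gamma)^\beta=\gamma^{-1/2}$, and let $n$ be the number of AA steps among iterations $1,\ldots,k$.
If $n\le\beta k$, then~\eqref{eq:key} gives $r_{k+1}\le\gamma^{k-n}B^nr_1\le\gamma^{k/2}r_1$.
If $n>\beta k$, then~\eqref{eq:key} and~\eqref{eq:aa} give
\[
r_{k+1}\le Br_{t_{n-1}}\le BC\varepsilon_{n-1}\le BCD\,r_0\,(\beta k/N_s)^{-(1+\phi)}.
\]
The claim follows from $\|\alpha^k-\alpha_\tau^\star\|_\infty\le r_k/(1-\gamma)$.
\end{proof}

\section{Why Is the Reset Needed?}\label{sec:example}

This section is not used in the proof of Theorem~\ref{thm:main}. Its purpose is to justify our reading of the algorithm.
If a rejection clears the counter but leaves $I=\text{False}$, then the next AA candidate escapes the residual test, even when that test has just failed. This can go on forever.

\begin{proposition}\label{pro:cycle}
Suppose that the assignment $I:=\mathrm{True}$ on rejection is omitted.
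Then, there are a POMDP, hyperparameters, and an initial vector for which $\{\alpha^k\}$ has period four and does not converge.
\end{proposition}

\begin{proof}
Take one action, one observation, zero rewards, $\gamma=1/2$, and $S=\{0,1,\ldots,294\}$.
State $0$ is absorbing. Every other state moves to $0$ with probability $1/3$ and otherwise stays in place.
Let $[u,v]$ denote the vector equal to $u$ at state $0$ and to $v$ elsewhere. Then, for every $\tau$, the operator $F_\tau$ is linear, $\alpha_\tau^\star=0$, and
\[
F_\tau[u,v]=\Big[\frac u2,\ \frac u6+\frac v3\Big],\qquad \|[u,v]\|_2^2=u^2+294v^2.
\]
Set $M=N_s=D=\phi=\bar m=1$, $\kappa=2$, $m=10^{-5}$, $\eta=4/31139$, and $\alpha^0=[68,32]$. We compute
\[
\alpha^1=[34,22],\quad F_\tau\alpha^1=[17,13],\quad g^0=-s^0=[34,10],\quad g^1=[17,9],\quad y^0=-[17,1].
\]
Since $\|s^0\|_2^2=30556$ and $\|y^0\|_2^2=583$, the penalty in $J_1$ is $4\xi^2$. Its minimizer is
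\[
\xi^1=\frac{(y^0)^\top g^1}{583+4}=-\frac{2935}{587}=-5.
\]
Hence, $g_w^1=[-68,4]$ and
\[
\theta^1=\sqrt{9328/24103}<0.9<1-10^{-5}\cdot9328,
\]
so (a) does not reject. The test in (b) is passed because $17\le\varepsilon_0=34$. Therefore,
\[
\alpha^2=-5\,[34,22]+6\,[17,13]=-\alpha^0.
\]

Now suppose that an even iteration $k\ge2$ starts with $\alpha^k=\pm\alpha^0$, $n\ge1$, $\raa=1$, and $I=\text{False}$, as is the case for $k=2$.
Since $\|g^k\|_\infty=34>\varepsilon_n$, the candidate is rejected in (a) or (b). Thus, $\alpha^{k+1}=\pm\alpha^1$ and $\raa=0$, while $I$ remains False.
By linearity, iteration $k+1$ has the same values of $\xi$, $\theta$, and $\|g_w\|_2$ as iteration $1$.
Its candidate is therefore accepted in (c), which gives $\alpha^{k+2}=\mp\alpha^0$ and $\raa=1$.
By induction, the run repeats $\alpha^0,\alpha^1,-\alpha^0,-\alpha^1$.
\end{proof}

The first AA step of this example passes both safeguards and still doubles the error, whether or not the reset is present. A convergence proof must therefore allow for growth after a passed test, as~\eqref{eq:aa} does.

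\section{Conclusions}

We proved the global convergence of AA-sQMDP by summing one residual inequality.
Regularization keeps the AA candidate within a multiple of the residual from the FPI candidate, the safeguard makes these deviations summable, and the contraction absorbs them.
The same inequality gives a polynomial rate.

Two directions remain for future work: $(i)$ reducing the exponential dependence of the constants on $N_s$, and $(ii)$ quantifying the benefit of the test on $\theta^k$, which the proof does not use.

\appendix
\section{Proof of Lemma~\ref{lem:contraction}}\label{app:lem}

\begin{proof}
Let $\delta:=\|\alpha-\alpha'\|_\infty$. For every $s'\in S$,
\[
\sum_{a'\in A}\exp\frac{\alpha(s',a')}{\tau}\le e^{\delta/\tau}\sum_{a'\in A}\exp\frac{\alpha'(s',a')}{\tau}.
\]
Applying $\gamma\tau\ln(\cdot)$ and averaging with the weights $T(s,a,s')$ gives $(F_\tau\alpha)(s,a)\le(F_\tau\alpha')(s,a)+\gamma\delta$.
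The result follows by exchanging $\alpha$ and $\alpha'$.
\end{proof}

\end{document}
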